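# Sharp Limits of Cause-Effect Identifiability via Quantile Partial Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sun and Du (2025) identify causal direction by assuming that the Quantile Partial Effect (QPE) lies in the span of $k$ known functions. For a fixed mechanism, they bound by $k+2$ the dimension of the set of cause densities for which the assumption also holds backward. We prove that for analytic mechanisms and bases this dimension is at most **three, for every $k$**. The bound holds even for a countably infinite dictionary. A linear mechanism with Gumbel noise attains it for every $k\ge2$, with causes supported on half-lines. We then show that this identifiability has no finite-sample counterpart. Once the basis contains a constant and one sigmoid or Gaussian radial function, every bivariate density is a limit of identifiable models in each direction. Hence no test of direction has power above its level against any alternative.

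## 1 Introduction

Functional causal models distinguish cause from effect except for some exceptional distributions. Hoyer et al. (2008) measured the exceptions by fixing the mechanism and counting the cause densities that admit a backward model. For additive noise, their logarithms lie in a three-dimensional affine space. Zhang and Hyvärinen (2009) classified the post-nonlinear exceptions. Immer et al. (2023) and Strobl and Lasko (2023) described the heteroscedastic ones by differential equations. For exponential-family conditionals, Bodik and Chavez-Demoulin (2023) observed that the exceptional set grows with the number of parameters.

Building on the causal velocity of Xi et al. (2025), Chen et al. (2025) proposed assuming that the QPE lies in a known $k$-dimensional space. Their Corollary 4.2 bounds the exceptional dimension by $k+2$, the order of a Wronskian equation. This suggests that each new basis function costs one dimension of identifiability. They leave the relaxation of the fixed basis to future work.

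We show that this cost stops at $k=2$. For analytic models, the largest exceptional dimension is exactly $\min(k+1,3)$ when the cause may be supported on any interval (Theorems 3.2 and 3.3). One therefore needs to know neither $k$ nor the basis, only a countable dictionary containing it. For causes positive on the whole line and $k\ge2$, we show that the optimum is 2 or 3, but do not decide which.

A richer basis does have a statistical cost. With only two functions, the model can already be dense in all bivariate densities, and its direction is then untestable (Theorem 4.2). This applies to the sigmoid and radial bases in the synthetic benchmarks of Chen et al.

## 2 Preliminaries

**Notation and General Assumptions.** A *mechanism* is a positive smooth conditional density $q(y\mid x)$ on $\mathbb R^2$. We write $q_y(x)=q(y\mid x)$. A prime denotes $\partial_x$ and a dot denotes $\partial_y$.

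A *cause density* is a probability density $\pi$ that is positive and smooth on an open interval $I$, possibly $\mathbb R$, and zero elsewhere. We require that $M(y)=\int\pi q_y$ is finite and that the conditional CDF $F_{X\mid Y}$ is smooth on $I\times\mathbb R$. Then $M=\pi q_y/\partial_xF_{X\mid Y}$ is smooth. Put $m=\dot M/M$.

**QPE and Stein's Equation.** The backward QPE is the derivative in $y$ of the conditional quantile passing through $x$:
$$\psi_{X\mid Y}=-\partial_yF_{X\mid Y}/\partial_xF_{X\mid Y}.$$
The forward QPE $\psi_{Y\mid X}$ is defined symmetrically. Set
$$u=\pi'/\pi,\qquad w_y=q_y\,\psi_{X\mid Y}(\cdot\mid y),\qquad f_y=m(y)q_y-\dot q_y .$$
Differentiating $\pi w_y=-M\,\partial_yF_{X\mid Y}$ in $x$ gives
$$w_y'+u\,w_y=f_y. \tag{1}$$
This is the continuity equation of Xi et al. (2025) and Chen et al. (2025, Lemma 3.4), written so that the operator on the left does not depend on $y$.

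**Exceptional Causes.** For a space $V$ of functions on $\mathbb R$, let $\Theta(q,V)$ be the set of cause densities such that, for every $y$, $\psi_{X\mid Y}(\cdot\mid y)$ agrees on $I$ with an element of $V$. If the forward QPE lies in $V$, the direction is identified exactly when $\pi\notin\Theta(q,V)$.

A *$d$-parameter family* is an injective map $\theta\mapsto\pi_\theta$ on a nonempty open set $T\subset\mathbb R^d$. The supports must contain a common open interval $I_0$, and $F_{X\mid Y;\theta}$ must be smooth on $T\times I_0\times\mathbb R$. We write $\dim\Theta$ for the supremum of $d$ over families contained in $\Theta$.

## 3 QPE Identifiability for Bases of Any Size

### 3.1 A Bound Independent of the Basis

**Assumption 3.1.** The mechanism $q$ is real analytic on $\mathbb R^2$ and is not constant in $x$. The space $V$ is the linear span of finitely or countably many real analytic functions on $\mathbb R$. Write $k=\dim V\le\infty$.

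**Theorem 3.2 (Three Exceptional Dimensions).** Under Assumption 3.1:

**(i)** $\Theta(q,V)$ is a countable union of classes. For each class there is a $y_0$ such that $\pi\mapsto\big(m(y_0),\psi_{X\mid Y}(\cdot\mid y_0)\big)$ maps it, with countable fibres, into a real algebraic set of dimension at most 3.

**(ii)** $\dim\Theta(q,V)\le\min(k+1,3)$.

The earlier bounds count the additive constant of $\log\pi$. The table removes it, so that all rows count probability densities.

| Result | Backward basis | Dimension bound |
|---|---|---|
| Hoyer et al. (2008) | the constant $1$ | $2$ |
| Chen et al. (2025) | $k$ functions, under regularity conditions | $k+1$ |
| Theorem 3.2 | $k\le\infty$ functions, under analyticity | $\min(k+1,3)$ |

For instance, $V$ may be spanned by all polynomials and all tanh networks with rational weights. This space approximates every continuous function on compact sets. Yet its exceptional dimension obeys the same bound as that of the heteroscedastic basis $(1,x)$.

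The proof, in Appendix A.1, does not count initial conditions. A four-dimensional family is large enough that its complex projective closure contains a "density" $1/w_*$ with two poles at points of our choice. Taking residues in (1) at these poles forces $1/q$ to have finite rank. A third residue, at a zero of $1/q$, excludes that case as well.

### 3.2 Sharpness

**Theorem 3.3.** Let $Y=-X+\varepsilon$, where $e^\varepsilon$ is standard exponential and independent of $X$. For $k\ge2$, put $s=e^x$, $P(s)=(1+s)^{k-2}$ and
$$V=\operatorname{span}\{s^{j-1}/P(s):0\le j<k\}.$$
The forward QPE lies in $V$, and $\Theta(q,V)$ contains the three-parameter family
$$\pi_{t,a,\lambda}(x)\propto P(s)(s-t)^{a-1}e^{-\lambda s}\,\mathbf 1(s>t),\qquad t,a,\lambda>0. \tag{2}$$
The backward QPEs of this family span all of $V$.

Taking $t=0$ and $a>1$ instead gives a two-parameter family in $\Theta(q,V)$ that is positive on $\mathbb R$. If also $P=1$, both QPEs lie in $\operatorname{span}(1)$.

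The last case is a known reversible additive model (Zhang and Hyvärinen, 2009). Together with (2), it shows that $\min(k+1,3)$ is attained for every $k\ge1$. The next two examples show that neither countability nor analyticity can simply be dropped.

**Example 3.4 (Uncountable Dictionary).** The computation of the QPE in Appendix A.2 works for any polynomial $P$ with positive coefficients. Take $t=0$ and vary $P$, with $P(0)=1$ and arbitrarily large degree. If $V$ consists of all rational functions of $e^x$ with no real pole in $x$, we get $\dim\Theta(q,V)=\infty$.

**Example 3.5 (Smooth but Not Analytic).** Let $\phi\ne0$ be smooth and supported in $[0,1]$, and let $Y$ be standard normal. Obtain $X$ by moving an independent standard normal along the flow of $\phi$ for time $\tanh Y$. The backward QPE lies in $\operatorname{span}(\phi)$. Multiply the joint density by any bounded positive smooth $h(x)$ equal to 1 on $[0,1]$, and normalize. This changes neither $q$ nor the backward QPE, so $\dim\Theta=\infty$.

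## 4 QPE Identifiability from Finite Samples

**Assumption 4.1.** The space $V$ is as in Assumption 3.1. It contains $1$ and a nonconstant function $\sigma$ whose first derivative is integrable and whose second derivative is bounded.

Both the logistic sigmoid and $e^{-y^2}$ qualify.

Consider positive analytic densities on $\mathbb R^2$ whose two conditional CDFs are smooth. Let $\mathcal P_{X\to Y}$ consist of those whose forward QPE lies in $V$ for every $x$, and whose backward QPE is outside $V$ for some $y$. Define $\mathcal P_{Y\to X}$ symmetrically. The two classes are disjoint, so the direction of each member is identifiable.

**Theorem 4.2 (Untestability of Direction).** Under Assumption 4.1, each of $\mathcal P_{X\to Y}$ and $\mathcal P_{Y\to X}$ is $L^1$-dense in the set of all probability densities on $\mathbb R^2$. Consequently, for every $n$, every possibly randomized test $T_n$ on $n$ independent observations, and every density $p$,
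$$\mathbb E_pT_n\le\sup_{\tilde p\in\mathcal P_{Y\to X}}\mathbb E_{\tilde p}T_n .$$

Thus no sample size lets a valid test reject $Y\to X$ with nontrivial power, even at one fixed member of $\mathcal P_{X\to Y}$. This has the same form as the hardness theorem of Shah and Peters (2020) for conditional independence. It contrasts with the statistical decidability of linear non-Gaussian orientation (Genin and Mayo-Wilson, 2020).

The affine basis $(1,y)$ does not give a dense model. Its conditional laws share one location-scale type. By the convergence of types theorem, almost all conditional laws of an $L^1$ limit do so too.

The proof of Theorem 4.2, in Appendix B, treats $x$ as time and the QPE coefficients as controls. Approximating diffeomorphisms by the flows of a few vector fields is an established idea (Agrachev and Caponigro, 2008; Li et al., 2023; Duan and Cai, 2023). Theorem 3.2 then lets us make the approximants identifiable.

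## 5 Conclusion

For analytic models, the exceptional dimension of the finite-span assumption stops growing at three, and a countable dictionary can replace the fixed basis. Nevertheless, a single sigmoid added to the constant function makes the direction untestable. Valid finite-sample inference therefore needs further restrictions, such as bounds on the coefficient functions. It remains open whether causes positive on all of $\mathbb R$ can attain dimension three.

## References

- A. Agrachev and M. Caponigro (2008). Families of vector fields which generate the group of diffeomorphisms. arXiv:0804.4403.
- J. Bodik and V. Chavez-Demoulin (2023). Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.
- Y. Chen, X. Sun and D. Du (2025). Causal discovery via quantile partial effect. arXiv:2509.12981.
- G. Cybenko (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.
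- Y. Duan and Y. Cai (2023). A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903.
- K. Genin and C. Mayo-Wilson (2020). Statistical decidability in linear, non-Gaussian causal models. NeurIPS workshop paper.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf (2008). Nonlinear causal discovery with additive noise models. *NIPS*.
- A. Immer et al. (2023). On the identifiability and estimation of causal location-scale noise models. *ICML*.
- Q. Li, T. Lin and Z. Shen (2023). Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25.
- D. Mumford (1976). *Algebraic Geometry I: Complex Projective Varieties*. Springer.
- R. Shah and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- E. Strobl and T. Lasko (2023). Identifying patient-specific root causes with the heteroscedastic noise model. *J. Comput. Sci.* 72.
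- J. Xi, H. Dance, P. Orbanz and B. Bloem-Reddy (2025). Distinguishing cause from effect with causal velocity models. *ICML*.
- K. Zhang and A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *UAI*.

## Appendix A: Discussion on the Exceptional Dimension

### A.1 Proofs for Section 3.1

We use three standard facts about complex varieties (Mumford, 1976).

- **(F1)** An irreducible projective variety of dimension $d$ meets every linear subspace of codimension $c\le d$. Each component of the intersection has dimension at least $d-c$.
- **(F2)** Images of regular maps are constructible. Projection along a projective factor preserves Zariski closed sets.
- **(F3)** In an irreducible variety, every nonempty Zariski open set meets every nonempty Euclidean open set.

#### Reduction to an algebraic statement

Let $\pi\in\Theta(q,V)$ have support $I$. Write $V$ as an increasing union of finite-dimensional spaces $V_n$. The sets $\{y:\psi_{X\mid Y}(\cdot\mid y)\in V_n\}$ are closed and cover $\mathbb R$. By Baire's theorem, one of them contains an open interval $J$ with rational endpoints.

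The functions $q_y,\dot q_y$ are linearly independent outside a discrete set of $y$. Otherwise analyticity gives $\partial_x\partial_y\log q\equiv0$, and normalization makes $q$ constant in $x$. Shrink $J$ so that they are independent throughout.

Shrinking $J$ again, choose a disc $\Delta\subset\mathbb C$ with rational centre and radius, and with $\Delta\cap\mathbb R\subset I$, such that:

- the elements of $V_n$ extend holomorphically to $\Delta$;
- $q$ extends holomorphically, without zeros, to $\Delta$ times a complex neighbourhood of $J$.

Let $\mathcal O$ and $\mathcal M$ be the holomorphic and meromorphic functions on $\Delta$. Let $\mathcal V\subset\mathcal O$ be the complex span of $V_n$. All spans in the rest of A.1 are complex. Define
$$E_y=\operatorname{span}(q_y,\dot q_y)\times q_y\mathcal V,\qquad N(u)=\{(f,w)\in\mathcal M^2:w'+uw=f\}.$$
A nonzero $z=(f,w)\in N(u)$ has $w\ne0$, and it determines $u$ as
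$$u_z=(f-w')/w.$$
The elements of $N(u)$ with $f=0$ form a space of dimension at most one.

For $y\in J$, the pair $z_y=(f_y,w_y)$ is a nonzero element of $E_y$. By (1), the score $u$ of $\pi$ extends meromorphically to $\Delta$, and $z_y\in N(u)$.

Say that $\pi$ has *type I* if $\dim(N(u)\cap E_{y_0})=1$ for some rational $y_0\in J$, and fix such a $y_0$. Otherwise $\pi$ has *type II*, and we fix any rational $y_0\in J$. The data $(n,J,\Delta,y_0,\text{type})$ divide $\Theta(q,V)$ into countably many classes.

**Proposition A.1.** For each class, the Zariski closure of its points $[z_{y_0}]$ in $\mathbb P(E_{y_0})$ has dimension at most 3.

**Proof of Theorem 3.2 from Proposition A.1.** The pair $(m(y_0),\psi_{X\mid Y}(\cdot\mid y_0))\in\mathbb R\times V_n$ gives real affine coordinates of $[z_{y_0}]$. On each class it therefore lies in a real algebraic set $A$ of dimension at most $\min(k+1,3)$.

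This pair determines a member of $\Theta(q,V)$ up to countably many choices. Indeed, it determines $u$, so only $I$ remains to be chosen. We claim that a finite endpoint $e$ of $I$ is a zero of the nonzero analytic function $w_{y_0}$. If it were not, $u$ would be analytic at $e$, and $\pi$ would extend analytically and positively across $e$. Near $e$, the CDF $F_{X\mid Y}$ equals $\int_e^x\pi q_y/M$ plus 0 or 1. Hence $\pi w_{y_0}=-M\partial_yF_{X\mid Y}\to0$ at $e$, a contradiction. This proves (i).

Now take a $d$-parameter family in $\Theta(q,V)$. By Baire's theorem, the parameters belonging to some class are dense in an open set $T'$. By continuity, the coordinate map of that class sends all of $T'$ into $A$, and it is smooth. If $d>\dim A$, the constant rank theorem gives a fibre containing a curve. This contradicts countability and proves (ii). ∎

#### Two lemmas

For $z=(f,w)$ and $\tilde z=(\tilde f,\tilde w)$, define the bilinear map
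$$\omega(z,\tilde z)=(f-w')\tilde w-(\tilde f-\tilde w')w .$$
If $w\ne0$, then $N(u_z)=\ker\omega(z,\cdot)$. Rank conditions on matrices are Zariski closed. So for finite-dimensional $E,E'\subset\mathcal M^2$,
$$\dim(N(u_z)\cap E')\ge d\quad\text{is a Zariski closed condition on }\{[z]\in\mathbb P(E):w\ne0\}. \tag{3}$$
We will use degenerate points $z_*=(0,w_*)$. For these, $u_*=-w_*'/w_*$ and
$$(f,w)\in N(u_*)\iff (w/w_*)'=f/w_* . \tag{4}$$
Put $\mathcal W=\operatorname{span}\{1/q_y:y\in J\}$.

**Lemma A.2.** Let $\Gamma\subset N(u_*)$ be a subspace with $\Gamma\cap E_y\ne0$ for every $y\in J$. Let $R_1,R_2$ be linearly independent analytic functions on $J$. Suppose that every $(\alpha q_y+\beta\dot q_y,w)\in\Gamma\cap E_y$ satisfies
$$\alpha R_i(y)+\beta\dot R_i(y)=0,\qquad i=1,2.$$
Then $\Gamma\cap E_y=\mathbb Cz_*$ outside a discrete set of $y$. Moreover $w_*\mathcal W\subset\mathcal V$, so $\mathcal W$ is finite-dimensional.

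**Proof.** The Wronskian of $R_1,R_2$ is nonzero outside a discrete set. There $\alpha=\beta=0$, so $w\in\mathbb Cw_*$ by (4). Since $\Gamma\cap E_y\neq0$, we get $z_*\in E_y$, that is, $w_*/q_y\in\mathcal V$. Continuity extends this inclusion to all $y\in J$. ∎

**Lemma A.3 (Moving Zeros).** Let $B$ be an irreducible complex variety. Let $b\mapsto W_b$ be a regular map into a finite-dimensional subspace of $\mathcal O$, whose values are nonzero and not all proportional. Then there are a connected Euclidean open set $\Omega$ of smooth points of $B$, a nonconstant holomorphic map $\xi:\Omega\to\Delta$ and an integer $\nu\ge1$ such that $W_b$ vanishes to order exactly $\nu$ at $\xi(b)$.

**Proof.** Replace $B$ by its smooth locus. By (F2), the image of $b\mapsto[W_b]$ contains all but finitely many points of some projective curve $C$. Choose $x_0\in\Delta$ that is neither a zero of one of these finitely many functions nor a common zero of all the $W_b$. The hyperplane $W(x_0)=0$ meets $C$. Hence $W_{b_0}(x_0)=0$ for some $b_0\in B$.

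Take a small disc about $x_0$ containing no common zero. By Weierstrass preparation, for $b$ near $b_0$ the zeros of $W_b$ in this disc are the roots of a monic polynomial of positive degree with holomorphic coefficients. Near a point where the number of distinct roots is maximal, the roots are holomorphic in $b$ and have constant multiplicities. None is constant, since by (F3) it would be a common zero. ∎

We now prove Proposition A.1. There are two cases, according to the dimension of $Q=\operatorname{span}\{q_y:y\in J\}$. A product of two function spaces denotes the span of all products of their elements.

#### Case 1: $\dim Q=r<\infty$

By analyticity, linear relations among the $q_y$ on $\Delta$ hold on $\mathbb R$. Thus $q_y$ is a combination of finitely many $\pi$-integrable functions, with coefficients smooth in $y$. We may therefore differentiate under the integral sign:
$$\int_If_y\pi=0,\qquad \pi(x)w_y(x)=\int_{\inf I}^xf_y\pi .$$
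So the $f_y$ lie in a hyperplane of $Q$, and $w_y$ depends linearly on $f_y$. Consequently $\Gamma=\operatorname{span}\{z_y:y\in J\}\subset Q\times Q\mathcal V$ satisfies
$$\dim\Gamma\le r-1,\qquad\omega|_{\Gamma\times\Gamma}=0,\qquad\Gamma\cap E_y\ne0\ \text{ for all }y\in J. \tag{5}$$
These are closed conditions on a finite union of Grassmannians. By (F2), every point of the Zariski closure in Proposition A.1 lies in some $\Gamma$ satisfying (5).

Suppose that the closure has dimension at least 2. By (F1) it contains a point $[z_*]$ with $z_*=(0,w_*)$. The corresponding $\Gamma$ lies in $N(u_*)$. Because it contains $z_*$, its projection to $Q$ has dimension at most $r-2$. So two independent functionals $\lambda_1,\lambda_2$ on $Q$ annihilate this projection. Lemma A.2, with $R_i(y)=\lambda_i(q_y)$, shows that $\dim\mathcal W<\infty$.

Consider the Zariski closure of $\{(1/q_y,q_y):y\in J\}$ in $\mathcal W\times Q$. It is irreducible, because the analytic functions on $J$ form an integral domain. Each of its points $(W,g)$ satisfies $Wg=1$, so $W$ has no zero in $\Delta$. This contradicts Lemma A.3. The dimension in Case 1 is therefore at most 1.

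#### Case 2: $\dim Q=\infty$

Let $Q^\ell=\operatorname{span}\{\partial_y^jq_y|_{y=y_0}:0\le j\le \ell\}$. Call $u\in\mathcal M$ *admissible* if:

- **(a)** $N(u)\cap E_y\ne0$ for every $y\in J$;
- **(b)** $\dim\big(N(u)\cap(Q^\ell\times Q^\ell\mathcal V)\big)\ge\dim Q^\ell-1$ for every $\ell$.

The score of each density in the class is admissible. For (b), differentiate (1) in $y$ at $y_0$, up to $\ell-1$ times. The resulting pairs lie in the stated intersection, and their first entries together with $q_{y_0}$ span $Q^\ell$. By (3), admissibility of $u_z$ passes to Zariski closures wherever $w\ne0$.

**Lemma A.4 (At Most Two Free Poles).** Let $U\subset\mathcal M$ be finite-dimensional. Let $S\subset\mathbb P(U)$ be Zariski closed, with $-w'/w$ admissible for every $[w]\in S$. Then $\dim S\le2$.

If $\dim S=2$, then every nonempty open $\Delta'\subset\Delta$ contains two zeros $t_1,t_2$ of some $[w]\in S$ such that the functions
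$$R_i(y)=\operatorname{Res}_{t_i}(q_y/w)$$
are linearly independent.

**Proof.** Let $h=\dim U$. Shrink $\Delta'$ so that a basis of $U$ is holomorphic there and has nowhere vanishing Wronskian. Nonzero elements of $U$ then have only zeros of order less than $h$ in $\Delta'$.

We choose distinct $t_1,t_2,t_3\in\Delta'$ so that the $3h$ functionals $g\mapsto g^{(j)}(t_i)$, $0\le j<h$, are independent on $Q$. Take $t_1$ where the Wronskian of some $h$ independent elements of $Q$ is nonzero. The common kernel of the functionals at $t_1$ is still infinite-dimensional. Repeat the choice in this kernel to get $t_2$, and once more to get $t_3$.

If $0\ne w\in U$ vanishes at $t_i$, then $g\mapsto\operatorname{Res}_{t_i}(g/w)$ is a nonzero combination of the functionals at $t_i$. So the analytic functions $R_i$, for those $t_i$ at which $w$ vanishes, are linearly independent. If $\dim S\ge2$, (F1) gives $[w]\in S$ vanishing at $t_1$ and $t_2$. This proves the second claim.

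If $\dim S\ge3$, we can make $w$ vanish at all three points. Since $R_1,R_2,R_3$ are independent and analytic, the three residue functionals are independent on $Q^\ell$ for large $\ell$. Project the space in (b), for $u=-w'/w$, to $Q^\ell$. The kernel has dimension at most one, so the image has codimension at most two. But by (4), all three residues vanish on the image. This is a contradiction. ∎

Suppose now that the closure in Proposition A.1 has an irreducible component $Z$ of dimension at least 4. The points of the class that lie in $Z$ are Zariski dense in $Z$.

**Step 1: $1/q$ has finite rank, and the class has type I.** By (F1), $Z\cap\{f=0\}$ has dimension at least 2. Lemma A.4 gives $[z_*]\in Z$, with $z_*=(0,w_*)$, whose zeros $t_1,t_2$ lie in any open set that we prescribe. Taking residues in (4) at these zeros verifies the hypothesis of Lemma A.2 for $\Gamma=N(u_*)$. Hence
$$w_*\mathcal W\subset\mathcal V,\qquad N(u_*)\cap E_{y_1}=\mathbb Cz_*\quad\text{for some rational }y_1\in J. \tag{6}$$
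For type II, (3) would give $\dim(N(u_*)\cap E_{y_1})\ge2$. So the class has type I, and $\dim\mathcal W<\infty$.

**Step 2: replace $y$ by a parameter at which $q$ has a pole.** Take the Zariski closure of $\{(1/q_y,\partial_y(1/q_y)):y\in J\}$ in $\mathcal W^2$. As in Case 1, it is irreducible. Let $B$ be its open subset of linearly independent pairs, which contains all the pairs coming from $J$. For $b=(W,\widetilde W)\in B$, write $W_b=W$ and define
$$E_b=\operatorname{span}(1/W,\ \widetilde W/W^2)\times\mathcal V/W .$$
When $b$ comes from $y\in J$, this is $E_y$. The space $N(u)\cap E_b$ is isomorphic to the kernel of the map
$$\mathbb C^2\times\mathcal V\ni(\alpha,\beta,v)\longmapsto v'W-vW'+uvW-\alpha W-\beta\widetilde W,$$
which depends linearly on $b$. Its dimension is therefore Zariski upper semicontinuous in $b$. The pairs coming from $J$ are dense, so
$$N(u)\cap E_b\ne0\quad\text{for every admissible }u\text{ and every }b\in B. \tag{7}$$

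Apply Lemma A.3 to $B$, obtaining $\Omega$, $\xi$ and $\nu$. Now repeat Step 1 with $t_1,t_2$ in the open set $\xi(\Omega)$, and keep the resulting $z_*$ and $y_1$. By the first part of (6), $z_*\in E_b$ for all $b$. By the second part and semicontinuity, $N(u_*)\cap E_b=\mathbb Cz_*$ on a nonempty Zariski open subset of $B$.

For $b\in\Omega$ with $w_*(\xi(b))\ne0$, we have
$$\operatorname{Res}_{\xi(b)}\frac1{W_bw_*}=\sum_{j=0}^{\nu-1}e_j(b)\,(1/w_*)^{(j)}(\xi(b)),$$
where the $e_j$ are holomorphic on $\Omega$ and $e_{\nu-1}$ has no zeros. As $b$ approaches a point of $\xi^{-1}(t_1)$, the last term has a pole in $\xi(b)-t_1$ of strictly higher order than the others. So the residue is nonzero on a nonempty Euclidean open set.

By (F3), we can fix $b\in\Omega$, with $W=W_b$ and $\xi=\xi(b)$, such that
$$N(u_*)\cap E_b=\mathbb Cz_*,\qquad w_*(\xi)\ne0,\qquad\operatorname{Res}_\xi\frac1{Ww_*}\ne0. \tag{8}$$

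**Step 3: transfer $Z$ to $\mathbb P(E_b)$.** By (7), the map $\omega(z,\cdot)|_{E_b}$ has a nonzero kernel for generic $[z]\in Z$. Solving over the function field of $Z$ gives a rational map $\tau:Z\dashrightarrow\mathbb P(E_b)$ with $u_{\tau(z)}=u_z$.

By type I and (3), $N(u_z)\cap E_{y_0}=\mathbb Cz$ on a dense Zariski open subset of $Z$. There $u_z$ determines $[z]$, so $\tau$ is injective. The closure $Z_b$ of its image is thus irreducible of dimension at least 4. All its points with $w\ne0$ have admissible $u_z$.

By (F3), we can approach $[z_*]$ by points $[z]$ of this open subset. Every limit point $[\tilde z]$ of their images satisfies $\omega(z_*,\tilde z)=0$. By (8), it equals $[z_*]$. Hence $[z_*]\in Z_b$.

**Step 4: the contradiction.** Let $H\subset\mathbb P(E_b)$ be the hyperplane on which $f$ is a multiple of $1/W$. By (F1), a component of $Z_b\cap H$ through $[z_*]$ has dimension at least 3. By Lemma A.4, it is not contained in $\{f=0\}$. So by (F3) there is a sequence in $E_b$,
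$$\zeta_j=(\alpha_j/W,\ v_j/W)\longrightarrow z_*,\qquad\alpha_j\ne0,$$
with $u_j=u_{\zeta_j}$ admissible.

By (a), choose unit vectors $\eta_j\in N(u_j)\cap E_{y_1}$. We have $\omega(\zeta_j,\eta_j)=0$. By (6), a subsequence of the $\eta_j$ therefore converges to a nonzero multiple of $z_*$.

Now $u_j=u_{\eta_j}$, the space $E_{y_1}$ consists of holomorphic pairs, and $w_*(\xi)\ne0$. So along this subsequence, on a fixed small disc about $\xi$, the $u_j$ are eventually holomorphic and converge uniformly to $u_*$. On that disc,
$$\pi_j(x):=\exp\int_\xi^xu_j\longrightarrow w_*(\xi)/w_*(x)\quad\text{uniformly}.$$
The relation $\zeta_j\in N(u_j)$ says that $(\pi_jv_j/W)'=\alpha_j\pi_j/W$. Since $\alpha_j\neq0$, we get $\operatorname{Res}_\xi(\pi_j/W)=0$. In the limit, $\operatorname{Res}_\xi\,1/(Ww_*)=0$. This contradicts (8) and proves Proposition A.1. ∎

### A.2 Proofs for Section 3.2

**Proof of Theorem 3.3.** The mechanism is $q(y\mid x)=se^y\exp(-se^y)$. Its forward QPE is the constant $-1=-sP/(sP)$, which lies in $V$.

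Put $d=k-2$, $\kappa=\lambda+e^y$ and $\gamma(s)=(s-t)^{a-1}e^{-\kappa s}$. Given $Y=y$, the variable $e^X$ has density proportional to $P\gamma$ on $(t,\infty)$. Let $\mu$ be its mean. Differentiating its CDF in $y$ gives
$$\psi_{X\mid Y}(x\mid y)=\frac{e^y}{sP(s)\gamma(s)}\int_t^s(r-\mu)P(r)\gamma(r)\,dr .$$

For a polynomial $R(s)$, set
$$L_\kappa R=aR+(s-t)(\partial_sR-\kappa R),\qquad\text{so that}\qquad\partial_s\big((s-t)R\gamma\big)=\gamma\,L_\kappa R .$$
The operator $L_\kappa$ raises degree by one, and its values integrate to zero against $\gamma$. By a dimension count, it maps the polynomials of degree at most $d$ bijectively onto those of degree at most $d+1$ with zero integral. Hence $(s-\mu)P=L_\kappa R$ for some $R$ of degree at most $d$, and
$$\psi_{X\mid Y}(x\mid y)=e^y\,\frac{(s-t)R(s)}{sP(s)}\in V. \tag{9}$$
Distinct triples $(t,a,\lambda)$ give distinct densities. For $t<1$, the conditional CDF is smooth in all its arguments on $x>0$. So (2) contains a three-parameter family in the sense of Section 2.

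To see that these QPEs span $V$, write $P=\sum_jp_j(s-t)^j$, where all $p_j>0$. Let $\lambda\to0$ and $y\to-\infty$. Then $\kappa\to0$ and $\mu\to\infty$. Since $L_0$ is injective,
$$-R/\mu\longrightarrow L_0^{-1}P=\sum_{j=0}^d\frac{p_j}{a+j}(s-t)^j .$$
The functions $a\mapsto1/(a+j)$ are linearly independent, so these limits span all polynomials of degree at most $d$. Using two values of $t$, the numerators in (9) span all polynomials of degree at most $d+1$.

For $t=0$ and $a>1$, the density (2) is integrable and positive on $\mathbb R$, and (9) still holds. If also $P=1$, then (9) is constant in $x$. ∎

## Appendix B: Discussion on Finite Samples

### B.1 Proofs for Section 4

Under Assumption 4.1, both $\sigma$ and its derivative are bounded and Lipschitz. Give the increasing $C^1$ diffeomorphisms of $\mathbb R$ the topology of local $C^1$ convergence.

If $g_j\to g$ in this topology and $\rho$ is a continuous density, then
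$$(g_j)_*\rho\to g_*\rho\quad\text{in }L^1. \tag{10}$$
Indeed, with $\tilde\rho=g_*\rho$, the distance equals $\|\rho-(\tilde\rho\circ g_j)g_j'\|_1$. This tends to zero by Scheffé's lemma.

**Lemma B.1.** Let $\mathcal G$ be the group generated by translations and the flow of $\sigma$. For positive smooth densities $\rho,\tilde\rho$ on $\mathbb R$, there are $g_j\in\mathcal G$ with $(g_j)_*\rho\to\tilde\rho$ in $L^1$.

**Proof.** The translates of $\sigma$ span a dense subspace of $C^\infty(\mathbb R)$. This follows by the Hahn–Banach method of Cybenko (1989). Suppose that a compactly supported distribution $\Lambda$ satisfies $\Lambda*\sigma=0$. Then $\widehat\Lambda\,\widehat{\sigma'}=0$. The second factor is continuous and not identically zero. So the entire function $\widehat\Lambda$ vanishes on an interval, and $\Lambda=0$.

By conjugation, $\mathcal G$ contains the flow of every translate of $\sigma$. By the Lie–Trotter product formula, its closure $\overline{\mathcal G}$ contains the flows of their linear combinations. By density and continuous dependence, $\overline{\mathcal G}$ contains the flow of every compactly supported smooth field.

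Every compactly supported smooth diffeomorphism is joined to the identity by linear interpolation. It is thus the flow of a time-dependent compactly supported field, and so a limit of products of autonomous flows. Hence it lies in $\overline{\mathcal G}$.

On any compact interval, the increasing transport from $\rho$ to $\tilde\rho$ agrees with such a diffeomorphism. It therefore lies in $\overline{\mathcal G}$, and (10) applies. ∎

**Proof of Theorem 4.2.** Fix a density $p$. Each of the following four steps has arbitrarily small $L^1$ error.

**Step 1: piecewise constant conditionals.** Approximate $p$ by a histogram, and then by a density equal to $\pi(x)\rho_i(y)$ for $x\in A_i$. Here the intervals $A_0,\dots,A_L$ partition $\mathbb R$ in increasing order, and $\pi$ is a finite Gaussian mixture. The $\rho_i$ are positive and smooth, and $\rho_0$ is standard normal. By Lemma B.1, we may take $\rho_i=(g_i)_*\rho_0$, with $g_i\in\mathcal G$ and $g_0=\mathrm{id}$.

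**Step 2: short transitions.** Each $g_ig_{i-1}^{-1}$ is a finite product of flows of $1$ and $\sigma$. It is therefore the transition map, across an arbitrarily short interval, of an equation
$$\partial_xG=c_0(x)+c_1(x)\,\sigma(G) \tag{11}$$
with step functions $c_0,c_1$. Place these short intervals at the boundaries of the $A_i$, and set $c_0=c_1=0$ elsewhere. By a small perturbation, assume that $c_0,c_1$ are not both zero in $L^1$.

Solve (11) with $G(x_0,\varepsilon)=\varepsilon$, where $x_0$ lies to the left of all the short intervals. Take $X\sim\pi$ and $\varepsilon\sim\rho_0$ independent, and put $Y=G(X,\varepsilon)$. Up to the perturbation, this changes the density of Step 1 only on the short intervals, whose $\pi$-mass is arbitrarily small.

**Step 3: analyticity.** Convolve $c_0,c_1$ with a narrow Gaussian. The new coefficients are analytic, integrable, not both zero, and close to the old ones in $L^1$. As the width tends to zero, Grönwall's inequality and the identity
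$$\log\partial_\varepsilon G=\int_{x_0}^xc_1\,\sigma'(G)$$
give local $C^1$ convergence of $G(x,\cdot)$ for every $x$. By (10) and dominated convergence, the joint densities converge in $L^1$.

The resulting mechanism $q$ is positive and analytic. Its forward QPE is $c_0(x)+c_1(x)\sigma(y)$, which lies in $V$ and is not identically zero. So Assumption 3.1 holds.

Since $c_0,c_1$ are integrable and $\sigma$ is bounded, trajectories of (11) move a bounded distance. The variational equations then bound each $\partial_y^jq$ uniformly in $x$ and locally uniformly in $y$. Hence $F_{X\mid Y}$ is smooth for every positive smooth density of $X$.

**Step 4: identifiability.** Consider the four-parameter family
$$\pi_\theta(x)\propto\pi(x)\Big(1+\sum_{j=1}^4\theta_jx^{2j}\Big),\qquad\theta\in(0,\delta)^4 .$$
By Theorem 3.2, some member lies outside $\Theta(q,V)$. For this member $\pi_\theta q\in\mathcal P_{X\to Y}$, and its distance from $\pi q$ tends to zero with $\delta$.

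Thus $\mathcal P_{X\to Y}$ is dense, and by symmetry so is $\mathcal P_{Y\to X}$. The testing bound follows from $|\mathbb E_pT_n-\mathbb E_{\tilde p}T_n|\le n\|p-\tilde p\|_1$. ∎
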